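\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Fo}{\mathcal{F}}
\newcommand{\UH}{\mathcal{U}(\mathcal{H})}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\Qu}{\mathcal{Q}}
\newcommand{\Do}{\mathcal{D}}
\newcommand{\Hf}{H_{\mathrm{f}}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fa}{\mathfrak{a}}
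\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Approximate controllability criteria for spin-boson systems\\ driven through a single mode}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boscain, Mason, Panati and Sigalotti proved that the Rabi model, driven through its bosonic mode, is approximately controllable for almost every coupling constant. We prove that it is so for every nonzero coupling and every nonzero atomic frequency, on the whole unitary group and with two-valued controls. This follows from a criterion for a $d$-level system coupled, through one matrix and one form factor, to finitely or infinitely many modes with discrete positive frequencies, only one of which is driven. Such a system is approximately controllable if and only if the form factor is cyclic and the atomic matrices act irreducibly. The criterion also settles the Jaynes--Cummings, Dicke and Tavis--Cummings models for all parameters. For fields whose spectrum may be continuous, we show that the divergence of certain time integrals is necessary for approximate controllability. It is also sufficient when the controls are unbounded and the real and imaginary parts of the coupling matrix generate $\mathfrak{su}(d)$, which is true of the Jaynes--Cummings coupling but not of the Rabi coupling.
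\end{abstract}

\section{Introduction and presentation of the models}

\subsection{The Rabi and Jaynes--Cummings models}

A two-level system coupled to one bosonic mode has state space $L^2(\R)\otimes\C^2$. Let $X$ and $P$ be the position and momentum operators, $a=(X+\iu P)/\sqrt2$, let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and $\sigma_\pm=(\sigma_1\pm\iu\sigma_2)/2$. With tensor signs left out, the two standard Hamiltonians are
\begin{align}
H_{\mathrm{Rabi}}&=\omega\Big(a^\dag a+\frac12\Big)+\frac\Omega2\sigma_3+gX\sigma_1,\label{Rabi}\\
H_{\mathrm{JC}}&=\omega\Big(a^\dag a+\frac12\Big)+\frac\Omega2\sigma_3+\frac g{\sqrt2}\,(a^\dag\sigma_-+a\sigma_+),\label{JC}
\end{align}
where $\omega>0$ and $\Omega,g\in\R$.

The main theorem of Boscain, Mason, Panati and Sigalotti \cite{BMPS} concerns the equation $\iu\partial_t\psi=(H_{\mathrm{Rabi}}+u(t)X)\psi$, with $u(t)\in[0,\delta]$ and $\Omega$ close to $\omega$. It states that this equation is approximately controllable for almost every $g$. The proof excludes the values of $g$ at which two spectral gaps coincide and does not locate them, so it gives no answer for a prescribed $g$. Here we determine exactly which parameters give controllability, within a larger class of models.

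\subsection{Several levels and several modes}\label{s-models}

Let $\fh$ be a separable complex Hilbert space, with scalar product antilinear in the first variable. Let $\Fo=\Fo(\fh)$ be the bosonic Fock space, with vacuum $\varphi_0$ and with $[a(\xi),a^\dag(\eta)]=\langle\xi,\eta\rangle$. The field and Weyl operators are
$$\Phi(\xi)=\tfrac1{\sqrt2}\big(a(\xi)+a^\dag(\xi)\big),\qquad W(\xi)=\eu^{\iu\Phi(\xi)},\qquad \xi\in\fh.$$
The following hypotheses are in force throughout.

\begin{assumption}\label{A1}
The operator $h$ on $\fh$ is self-adjoint, nonnegative and injective, and has a unit eigenvector $e_0$ with eigenvalue $\omega>0$. The form factor $f$ belongs to $D(h^{-1/2})\subset\fh$. The matrices $S$ and $L$ have size $d\times d$ with $d\ge2$, and $S$ is Hermitian.
\end{assumption}

Write $L=L_1+\iu L_2$ with $L_1,L_2$ Hermitian, and let $\Hf=d\Gamma(h)$ be the field energy. On $\Hi=\Fo\otimes\C^d$ we take the Hamiltonian
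\begin{equation}\label{H}
H=\Hf+S+V(f),\qquad V(\xi)=\tfrac1{\sqrt2}\big(a^\dag(\xi)L+a(\xi)L^\dag\big)=\Phi(\xi)L_1+\Phi(\iu\xi)L_2 .
\end{equation}

A single mode corresponds to $\fh=\C$, $h=\omega$, $f=1$. With $S=(\omega+\Omega\sigma_3)/2$, the choices $L=g\sigma_1$ and $L=g\sigma_-$ give \eqref{Rabi} and \eqref{JC}. For $n$ atoms and one mode, take $\C^d=(\C^2)^{\otimes n}$ and, with real parameters $\Omega_j,g_j$,
\begin{equation}\label{Dicke}
S=\frac12\sum_{j=1}^n\Omega_j\sigma_3^{(j)},\qquad L=\sum_{j=1}^ng_j\sigma_1^{(j)}\quad\text{or}\quad L=\sum_{j=1}^ng_j\sigma_-^{(j)} .
\end{equation}
These are the Dicke and the Tavis--Cummings model, respectively.

\subsection{The external control}

The control is a classical source acting on the mode $e_0$ alone. Neither the atom nor the other modes are driven. Setting $X=\Phi(e_0)$ and $P=\Phi(\iu e_0)$, the control system is
\begin{equation}\label{system}
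\iu\partial_t\psi=\big(H+u(t)X\big)\psi,\qquad u(t)\in U\subset\R .
\end{equation}
The phase of $e_0$ is arbitrary, so this also covers the control term $u(t)P$, whose study was postponed in \cite{BMPS}. Each $H+uX$ is self-adjoint on $D(\Hf)$. Controls are piecewise constant, and a \emph{propagator} is a finite product of operators $\eu^{-\iu t(H+uX)}$ with $t\ge0$ and $u\in U$. The unitary group $\UH$ carries the strong operator topology, in which it is a topological group.

\begin{definition}
System \eqref{system} is \emph{approximately controllable} if, for all unit vectors $\psi_0,\psi_1$ and all $\eps>0$, some propagator $\Upsilon$ satisfies $\|\Upsilon\psi_0-\psi_1\|<\eps$. It is \emph{approximately controllable on the unitary group} if the propagators are dense in $\UH$.
\end{definition}

The second property means that a single control can bring any finite orthonormal family close to any other of the same size.

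\subsection{Earlier results on related controlled models}

The proof in \cite{BMPS} verifies the non-resonance criterion of \cite{BCCS}. By the same criterion, Pinna and Panati \cite{PP} obtained approximate controllability of the nearly resonant Jaynes--Cummings model for $g$ outside an explicit countable set. Liang, Pozzoli, Leibscher, Sigalotti, Koch and Boscain \cite{Liang} proved controllability of the driven Jaynes--Cummings model on the unitary group for almost all $(\Omega,\omega,g)$. Several atoms and several cavities are treated in \cite{KZS,HK}, with more than one control and with direct access to the atoms.

All these results involve finitely many modes. Lonigro \cite{Lonigro} has recently given an exact criterion for emitters with tunable frequencies coupled to the infinitely many modes of a closed waveguide, within the one-excitation sector. He also shows that controllability is lost in an infinite waveguide because photons escape. We do not know of an earlier controllability result for a spin-boson model on the full Fock space over infinitely many modes.

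Several of our tools are borrowed. Reversing time by recurrence is standard, see \cite{Keyl,Lonigro}. The cone of Section~\ref{s-cone} follows the enlargement technique of Jurdjevic and Kupka \cite{JK}. Conjugating the drift by strong pulses is a basic device of small-time control \cite{DN,BP}, and averaging over a group of pulses is dynamical decoupling \cite{VKL}. That two conditional displacements produce the square of an atomic operator is the principle of the M\o lmer--S\o rensen gate \cite{SM}. For a qubit, the universality of conditional displacements (Lemma~\ref{l-gates}) is derived by formal commutator computations in \cite{Eickbusch,Diringer}.

\section{Approximate controllability of the spin-boson model}

We call $(S,L)$ \emph{irreducible} if $S$, $L$ and $L^\dag$ have no common invariant subspace other than $\{0\}$ and $\C^d$. Equivalently, only scalars commute with all three; equivalently, the unital algebra they generate contains all matrices. The vector $f$ is \emph{cyclic} if the vectors $\eu^{\iu th}f$, $t\in\R$, span a dense subspace of $\fh$. A self-adjoint operator $A$ is \emph{recurrent} if $\eu^{\iu t_nA}\to\Id$ strongly for some sequence $t_n\to+\infty$. By Dirichlet's approximation theorem, an operator with a basis of eigenvectors is recurrent.

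Our main result is an exact criterion.

\begin{theorem}\label{T1}
Let Assumption~\ref{A1} hold, together with one of the following:
\begin{itemize}
\item[\rm(H1)] $h$ has compact resolvent and $U$ contains at least two points;
\item[\rm(H2)] $h$ is recurrent, $\inf\sigma(h)>0$, and $U=\R$.
\end{itemize}
Then the following are equivalent:
\begin{itemize}
\item[\rm(a)] system \eqref{system} is approximately controllable;
\item[\rm(b)] system \eqref{system} is approximately controllable on the unitary group;
\item[\rm(c)] $f$ is cyclic and $(S,L)$ is irreducible.
\end{itemize}
\end{theorem}

Under (H1), cyclicity means that the mode frequencies are distinct and that every mode is coupled to the atom. No arithmetic condition is needed. For instance, take frequencies $\omega,2\omega,3\omega,\dots$, nonzero square-summable couplings, $S=\frac\Omega2\sigma_3$ with $\Omega\neq0$, and $L=\sigma_1$. Then switching one source on and off controls the atom and all the modes.

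Hypothesis (H2) allows dense point spectrum and some continuous spectra. For example, $h$ is recurrent if its spectrum lies in the Cantor set $\{1+\sum_{j\ge1}\epsilon_j2^{-j^2}:\epsilon_j\in\{0,1\}\}$: take $t_n=2\pi\,2^{n^2}$.

\begin{cor}\label{C2}
Let $\omega>0$, let $U$ contain at least two points, and let the control term be $uX$ or $uP$. For each of the following one-mode models, both notions of approximate controllability are equivalent to the stated condition.
\begin{enumerate}
\item Rabi model: $g\ne0$ and $\Omega\neq0$.
\item Jaynes--Cummings model: $g\ne0$.
\item Dicke model: $g_j\Omega_j\neq0$ for all $j$, and the pairs $(|\Omega_j|,|g_j|)$ are distinct.
\item Tavis--Cummings model: $g_j\ne0$ for all $j$, and the pairs $(\Omega_j,|g_j|)$ are distinct.
\end{enumerate}
\end{cor}

Thus the exceptional sets of \cite{BMPS} and \cite{PP} reduce to $\{0\}$, at any detuning.

For a general $h$, cyclicity is no longer enough. Its place is taken by the stronger condition
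\begin{equation}\tag{D}\label{D}
\int_0^\infty\big|\langle\xi,\eu^{\iu th}f\rangle\big|\,dt=\infty\qquad\text{for every }\xi\in\fh\setminus\{0\}.
\end{equation}

\begin{theorem}\label{T3}
Let Assumption~\ref{A1} hold.
\begin{itemize}
\item[\rm(a)] If \eqref{system} is approximately controllable, then \eqref{D} holds.
\item[\rm(b)] Suppose that $U=\R$ and that $\iu L_1,\iu L_2$ generate the Lie algebra $\mathfrak{su}(d)$. Then \eqref{system} is approximately controllable if and only if \eqref{D} holds.
\end{itemize}
\end{theorem}

Part (b) applies to $L=\sigma_-+\lambda\sigma_+$ with $|\lambda|\ne1$, in particular to the Jaynes--Cummings coupling. It does not apply to the Rabi coupling $L=\sigma_1$, for which we do not know whether \eqref{D} and irreducibility suffice outside the scope of Theorem~\ref{T1}. It makes no claim about the unitary group. Neither theorem bounds the control time.

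The next statement, proved in the Appendix, compares \eqref{D} with the spectral type of $h$.

\begin{prop}\label{P4}
Let $f$ be cyclic, and let $\mu$ be its spectral measure with respect to $h$.
\begin{itemize}
\item[\rm(i)] If $\mu$ is singular with respect to Lebesgue measure, then \eqref{D} holds.
\item[\rm(ii)] If the density of the absolutely continuous part of $\mu$ is bounded below by a positive constant on some interval, then \eqref{D} fails.
\item[\rm(iii)] There is a compact set $E\subset[1,2]$ of positive Lebesgue measure such that \eqref{D} holds for $\mu=\delta_\omega+1_E\,d\lambda$.
\end{itemize}
\end{prop}

So the usual continuous baths destroy approximate controllability, but absolutely continuous spectrum as such does not.

\section{Some tools for approximate controllability}

We use the following standard facts on Fock space, see \cite{Arai}. The map $\xi\mapsto W(\xi)$ is strongly continuous, the Weyl operators act irreducibly, and $\langle\varphi_0,W(\xi)\varphi_0\rangle=\eu^{-\|\xi\|^2/4}$. Moreover,
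\begin{gather}
W(\xi)W(\eta)=\eu^{-\frac\iu2\im\langle\xi,\eta\rangle}W(\xi+\eta),\qquad W(\xi)\Phi(\eta)W(\xi)^\dag=\Phi(\eta)-\im\langle\xi,\eta\rangle,\label{W1}\\
\eu^{\iu t\Hf}\Phi(\xi)\eu^{-\iu t\Hf}=\Phi(\eu^{\iu th}\xi),\label{W2}\\
W(\xi)\Hf W(\xi)^\dag=\Hf-\Phi(\iu h\xi)+\tfrac12\langle\xi,h\xi\rangle\qquad(\xi\in D(h)).\label{W3}
\end{gather}
For $\xi\in D(h^{-1/2})$, the operator $\Phi(\xi)$ is $\Hf$-bounded with relative bound zero. We identify a matrix $M$ with $\Id\otimes M$, and write $\fs$ for the space of traceless Hermitian matrices.

\subsection{A dense set of gates}

By a \emph{gate} we mean an element of $\mathrm U(d)$ or a conditional displacement $\eu^{\iu\Phi(\xi)M}$ with $\xi\in\fh$ and $M\in\fs$.

\begin{lemma}\label{l-gates}
Finite products of gates are dense in $\UH$.
\end{lemma}

\begin{proof}
The closure $G$ of these products is a group. Let $\mathfrak b$ be the set of bounded self-adjoint $B$ such that $\eu^{\iu tB}\in G$ for all $t$. By the product formula, $\mathfrak b$ is a real vector space. It is stable under conjugation by $G$ and under strong limits of bounded nets.

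Let $E_{jl}$ be the matrix units, fix $j\ne l$, and put $M=(E_{jj}-E_{ll})/2$. Then
$$\eu^{\iu\Phi(\xi)M}E_{jl}\,\eu^{-\iu\Phi(\xi)M}=W(\xi)E_{jl}.$$
Since $cE_{jl}+\bar cE_{lj}\in\mathfrak b$ for $c\in\C$, we get
\begin{equation}\label{offdiag}
B\otimes E_{jl}+B^\dag\otimes E_{lj}\in\mathfrak b
\end{equation}
for all $B$ in the linear span of the Weyl operators. This span is an irreducible unital $*$-algebra. Kaplansky's density theorem, applied to the real and imaginary parts of $B$, extends \eqref{offdiag} to every bounded operator $B$ on $\Fo$.

Let $(\varphi_m)_{m\ge0}$ be an orthonormal basis of $\Fo$ and $(v_j)$ the canonical basis of $\C^d$. By \eqref{offdiag}, $\mathfrak b$ contains $c|x\rangle\langle y|+\bar c|y\rangle\langle x|$ whenever $x=\varphi_m\otimes v_j$, $y=\varphi_{m'}\otimes v_l$ and $j\neq l$. For $m,m'\le N$ these pairs are the edges of a connected graph. Hence $G$ contains the special unitary group of $\mathrm{span}\{\varphi_0,\dots,\varphi_N\}\otimes\C^d$, extended by the identity. The union of these groups over $N$ is dense in $\UH$.
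\end{proof}

\subsection{The cone of admissible Hamiltonians}\label{s-cone}

Let $\Do$ be the span of the vectors $a^\dag(\xi_1)\cdots a^\dag(\xi_n)\varphi_0\otimes v$ with $n\ge0$, $\xi_j\in D(h)$, $v\in\C^d$. Let $\Qu$ be the real vector space of the operators on $\Do$ of the form
$$A=c\Hf+M_0+\sum_{j=1}^m\Phi(\xi_j)M_j,\qquad c\in\R,\quad \xi_j\in D(h^{-1/2}),\quad M_j=M_j^\dag .$$
Every $A\in\Qu$ is essentially self-adjoint, and we identify it with its closure. For $c\neq0$ this is the Kato--Rellich theorem. For $c=0$ it follows from Nelson's theorem \cite[Theorem X.39]{RS}: finite-particle vectors are analytic for $A$, and $A$ is bounded on each $n$-particle sector, in which the vectors of $\Do$ are dense. Two consequences will be used constantly \cite[Theorems VIII.21, VIII.25, VIII.31]{RS}:
\begin{itemize}
\item for $A,B\in\Qu$, Trotter's formula $(\eu^{\iu tA/n}\eu^{\iu tB/n})^n\to\eu^{\iu t(A+B)}$ holds strongly;
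\item if $A_n\to A$ in $\Qu$, meaning that $A_n\psi\to A\psi$ for all $\psi\in\Do$, then $\eu^{\iu tA_n}\to\eu^{\iu tA}$ strongly.
\end{itemize}

Given a closed subsemigroup $\Sigma$ of $\UH$ containing $\Id$, set
$$\Co=\{A\in\Qu:\eu^{-\iu tA}\in\Sigma\text{ for all }t\ge0\},\qquad \fg=\Co\cap(-\Co).$$
By the two facts above, $\Co$ is a convex cone, $\fg$ is a vector space, and both are closed under limits in $\Qu$. If $B\in\fg$, if $A$ lies in $\Co$ (or in $\fg$), and if $\eu^{\iu B}A\eu^{-\iu B}\in\Qu$, then this conjugate lies in $\Co$ (or in $\fg$). Finally,
\begin{equation}\label{rec}
A\in\Co\text{ and $A$ recurrent}\quad\Longrightarrow\quad A\in\fg,
\end{equation}
because $\eu^{\iu tA}=\lim_n\eu^{-\iu(t_n-t)A}$.

The main example of $\Sigma$ is the closure of the set of propagators. If $U=\R$, its cone contains $H$ and $H/n\pm X$ for all $n\geq1$. Hence
\begin{equation}\label{unb}
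U=\R\quad\Longrightarrow\quad H\in\Co\ \text{ and }\ X\in\fg .
\end{equation}

If $f$ is cyclic, then $\gamma=\langle e_0,f\rangle\ne0$. Replacing $(f,L)$ by $(f/\gamma,\gamma L)$ changes neither $H$ nor the real span of $L_1,L_2$. \emph{Whenever $f$ is cyclic we therefore assume that $\langle e_0,f\rangle=1$.} Then \eqref{W1} and \eqref{W3} give
\begin{align}
\eu^{\iu sX}H\eu^{-\iu sX}&=H-s(\omega P+L_2)+\tfrac12\omega s^2,\label{cX}\\
\eu^{\iu sP}H\eu^{-\iu sP}&=H+s(\omega X+L_1)+\tfrac12\omega s^2.\label{cP}
\end{align}
Put $Y=\omega P+L_2$, and let $K\subset\mathrm U(d)$ be the closed group generated by the matrices $\eu^{\iu sL_1}$ and $\eu^{\iu sL_2}$, $s\in\R$.

\begin{lemma}\label{l-fast}
Let $f$ be cyclic, $H\in\Co$ and $X\in\fg$. Then $\Id,Y\in\fg$. Moreover, $kL_1k^\dag\in\fg$ and $kHk^\dag\in\Co$ for every $k\in K$.
\end{lemma}

\begin{proof}
Fix $t\ne0$ and $\zeta\in\C$ with $|\zeta|=1$. If $\tau=t/s>0$, then by \eqref{cX}
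$$\eu^{-\iu\omega st/2}\,\eu^{-\iu(\tau H-tY)}=\eu^{\iu sX}\eu^{-\iu\tau H}\eu^{-\iu sX}\in\Sigma .$$
Let $|s|\to\infty$ along values with $\eu^{-\iu\omega st/2}=\zeta$. We get $\zeta\eu^{\iu tY}\in\Sigma$. As $t$ and $\zeta$ are arbitrary, $Y$ and $\Id$ belong to $\fg$.

For $k\in\mathrm U(d)$ and $k'=\eu^{\iu sL_2}k$, formula \eqref{cP} yields
\begin{equation}\label{cY}
\eu^{\iu sY}kHk^\dag\eu^{-\iu sY}=k'Hk'^\dag+s\omega\,(\omega X+k'L_1k'^\dag)+\tfrac12\omega^3s^2 .
\end{equation}
For $k=\Id$ this operator is in $\Co$. Subtract the constant, divide by $\omega|s|$, and let $s\to\pm\infty$ along sequences with $\eu^{\iu sL_2}\to\Id$. This gives $\pm(\omega X+L_1)\in\Co$, so $L_1\in\fg$.

The matrices in $\fg$ form a vector space stable under conjugation by $\eu^{\iu sL_1}$ and by $\eu^{\iu sY}$. The latter acts on matrices as $\eu^{\iu sL_2}$ does. Hence this space is stable under $K$ and contains every $kL_1k^\dag$.

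Finally, the set of $k\in K$ with $kHk^\dag\in\Co$ is closed and contains $\Id$. It is stable under left multiplication by $\eu^{\iu sL_1}$, and by \eqref{cY} also under left multiplication by $\eu^{\iu sL_2}$. So it equals $K$.
\end{proof}

\begin{lemma}\label{l-bary}
Let a compact group act linearly and continuously on a finite-dimensional real vector space. The Haar average of an orbit lies in the relative interior of its convex hull.
\end{lemma}

\begin{proof}
Otherwise some affine function would be nonnegative and not identically zero on the orbit, and would have zero average. This is impossible, since Haar measure has full support.
\end{proof}

\section{Proof of Theorem~\ref{T1}}

Clearly (b) implies (a). Section~\ref{s-nec} shows that (a) implies (c). The core of the proof is Section~\ref{s-group}, where we show that under (c) all gates can be produced, provided that $H$ may also be run backwards in time. Section~\ref{s-rev} deduces this reversibility from (H1) or (H2). The eigenvalues of $H$ are never computed.

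\subsection{Necessity of the two conditions}\label{s-nec}

This part uses only Assumption~\ref{A1}. If a nontrivial subspace $E\subset\C^d$ is invariant under $S,L,L^\dag$, then $\Fo\otimes E$ is invariant under all propagators, and (a) fails.

Suppose that the cyclic subspace $\fh_f$ generated by $f$ is not $\fh$. It reduces $h$, and
$$\Hi\cong\Fo(\fh_f^\perp)\otimes\big(\Fo(\fh_f)\otimes\C^d\big).$$
Each $H+uX$ is the sum of an operator on the first factor and an operator on the second. Propagators therefore map product vectors to product vectors. Both factors have dimension at least two, so the unit product vectors form a proper closed subset of the sphere. Again (a) fails.

\subsection{The group generated by the drift and the control}\label{s-group}

\begin{prop}\label{P-key}
Assume that $\inf\sigma(h)>0$, that $f$ is cyclic and that $(S,L)$ is irreducible. Let $\Sigma$ be a closed subsemigroup of $\UH$ for which $H,X\in\fg$. Then $\Sigma=\UH$.
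\end{prop}

For the Rabi model with $g\Omega\neq0$ the argument is short. Lemma~\ref{l-fast} gives $\Id,\sigma_1\in\fg$. Then $\fg$ contains in turn
$$H-\sigma_1H\sigma_1=\Omega\sigma_3,\qquad H-\sigma_3H\sigma_3=2gX\sigma_1,\qquad \Hf .$$
Thus $\mathrm U(2)\subset\Sigma$. Conjugating $X\sigma_1$ by $\mathrm U(2)$ and by $\eu^{\iu t\Hf}$ gives all gates, and Lemma~\ref{l-gates} applies.

In general, $S$ cannot be separated from the interaction in this way, because an atomic transition may be resonant with a mode. Step 3 below deals with such resonances.

Let $\fk$ be the space of Hermitian matrices that belong to $\fg$. Write $\fk_\C=\fk+\iu\fk$ and $\fg_\C=\fg+\iu\fg$, the latter being a space of operators on $\Do$. Differentiating $\eu^{\iu sM}A\eu^{-\iu sM}$ at $s=0$, for $M\in\fk$ and $A\in\fg$, gives $\iu[M,A]\in\fg$. Hence
\begin{equation}\label{mod}
[\fk_\C,\fg_\C]\subset\fg_\C ,
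\end{equation}
and $\iu\fk$ is a Lie subalgebra of $\mathfrak u(d)$. By Lemma~\ref{l-fast}, $\Id\in\fk$.

We may assume that $\tr L=0$. Indeed, write $L=L^0+z\Id$ with $\tr L^0=0$, and put $W=W(-\iu zh^{-1}f)$. By \eqref{W1} and \eqref{W3}, $WHW^\dag$ has the form \eqref{H} with the same $f$, with $L$ replaced by $L^0$, and with $S$ changed by a real combination of $\Id,L_1,L_2$. The new pair is irreducible, and $WXW^\dag-X$ is a constant. So $W\Sigma W^\dag$ satisfies the hypotheses for the new Hamiltonian.

\subsubsection{Step 1: $\fk$ contains $L_1$ and $L_2$, and its centre is $\R\Id$}

We already know that $L_1\in\fk$ and $Y\in\fg$. We use the following observation twice.

\medskip
\noindent$(*)$ \emph{If a Hermitian matrix $Q$ commutes with $\fk$ and with $L_2$, and $\iu[Q,S]\in\fk$, then $Q$ is scalar.}
\medskip

\noindent Indeed, $[Q,[Q,S]]=0$, so $[Q,S]=0$ because $\ad Q$ is diagonalizable. Thus $Q$ commutes with $S,L_1,L_2$.

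Since conjugation by $\eu^{\iu sY}$ preserves $\fk$, we have $\iu[L_2,\fk]\subset\fk$. Write $L_2=L_2'+Q$, where $L_2'\in\fk$ and $Q$ is Hermitian and orthogonal to $\fk$ for the trace form. For $M,M'\in\fk$ we have $\iu[Q,M]\in\fk$ and
$$\tr\big(\iu[Q,M]M'\big)=\tr\big(Q\,\iu[M,M']\big)=0 .$$
Hence $Q$ commutes with $\fk$, and so with $L_1$ and $L_2$. The operator $Y'=\omega P+Q=Y-L_2'$ is in $\fg$, and by \eqref{cP}
$$\eu^{\iu sY'}H\eu^{-\iu sY'}=H+s\omega(\omega X+L_1)+\tfrac12\omega^3s^2+\big(\eu^{\iu sQ}S\eu^{-\iu sQ}-S\big).$$
All the other terms are in $\fg$, so the last one is in $\fk$. Differentiating gives $\iu[Q,S]\in\fk$. By $(*)$, $Q$ is scalar, and therefore $L_2\in\fk$.

If now $Q$ is any element of the centre of $\fk$, then $\iu[Q,S]=\iu[Q,H]\in\fk$. So $Q$ is scalar by $(*)$.

By the structure theory of compact Lie algebras, $\fk_\C$ is the direct sum of $\C\Id$ and of simple ideals, each stable under $\dag$ and consisting of traceless matrices. Group these ideals as
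\begin{equation}\label{ideals}
\fk_\C=\C\Id\oplus\fa\oplus\fa',
\end{equation}
where $\fa$ is the sum of those in which $L$ has a nonzero component. As $\tr L=0$, $\fa$ is the ideal generated by $L$.

\subsubsection{Step 2: Separation of frequencies}

Average $kHk^\dag$ with respect to the Haar measure of the closed group generated by $\eu^{\iu\fk}$. The averages of $L_1$ and $L_2$ are traceless central elements of $\fk$, so they vanish. We obtain
$$H'=\Hf+S'\in\fg,$$
where the average $S'$ of $S$ commutes with $\fk$. Put $R=S-S'$, so that $R+V(f)=H-H'\in\fg$. Decompose $R$ as a finite sum
$$R=\sum_{\nu\in\R}R_\nu,\qquad [S',R_\nu]=\nu R_\nu,\qquad R_{-\nu}=R_\nu^\dag .$$
Since $S'$ commutes with $L_1$ and $L_2$, formula \eqref{W2} gives
$$\eu^{\iu tH'}\big(R+V(f)\big)\eu^{-\iu tH'}=\sum_\nu\eu^{\iu\nu t}R_\nu+V(\eu^{\iu th}f)\in\fg .$$
Fix $\nu\ge0$, multiply by $\cos\nu t$ or by $\sin\nu t$, average over $[0,T]$ and let $T\to\infty$. By the mean ergodic theorem these averages converge in $\Qu$. Let $f_\nu$ be the projection of $f$ onto $\ker(h-\nu)$. Since $\ker(h+\nu)=\{0\}$, the two limits combine to give
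\begin{equation}\label{Bohr}
R_\nu+\tfrac1{\sqrt2}\,a^\dag(f_\nu)L\in\fg_\C .
\end{equation}
In particular $R_0\in\fk$. If $\nu>0$ and $f_\nu=0$, then $R_\nu\in\fk_\C$, so $R_\nu$ commutes with $S'$ and must vanish.

\subsubsection{Step 3: The resonant components vanish}

Let $\nu>0$ with $f_\nu\ne0$. There is at least one such $\nu$, namely $\omega$. Put $\eta=f_\nu/\|f_\nu\|$, $X_\nu=\Phi(\eta)$, $P_\nu=\Phi(\iu\eta)$, and $b^\dag=a^\dag(\eta)=(X_\nu-\iu P_\nu)/\sqrt2$.

Let $\mathfrak m$ be the set of $M\in\fk_\C$ for which there is a matrix $N$ with
$$[S',N]=\nu N,\qquad b^\dag M+N\in\fg_\C .$$
The difference of two such $N$ lies in $\fk_\C$, hence commutes with $S'$, hence is zero. So $N=\rho(M)$ for a linear map $\rho$. By \eqref{mod}, and since $S'$ commutes with $\fk_\C$, the space $\mathfrak m$ is an ideal of $\fk_\C$ and
\begin{equation}\label{equiv}
\rho([C,M])=[C,\rho(M)],\qquad C\in\fk_\C,\ M\in\mathfrak m .
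\end{equation}
By \eqref{Bohr}, $L\in\mathfrak m$ and $\rho(L)=\sqrt2R_\nu/\|f_\nu\|$. Thus $\fa\subset\mathfrak m$.

Let $M\in\fa$ be Hermitian and $N=\rho(M)$. Taking $C=M$ in \eqref{equiv} shows that $M$ commutes with $N$, and hence with $N^\dag$. Write $\sqrt2N=N_1-\iu N_2$ with $N_1,N_2$ Hermitian. Separating the symmetric and antisymmetric parts of $b^\dag M+N$, we find that
$$B_1=X_\nu M+N_1\in\fg,\qquad B_2=P_\nu M+N_2\in\fg .$$
As $M$ commutes with $N_1$ and $N_2$, a computation on each eigenspace of $M$ gives
$$\eu^{\iu sB_1}B_2\eu^{-\iu sB_1}-B_2=-sM^2+\eu^{\iu sN_1}N_2\eu^{-\iu sN_1}-N_2 .$$
This matrix is in $\fk$. Differentiating at $s=0$, we obtain
\begin{equation}\label{square}
C:=M^2+Z\in\fk,\qquad\text{where }Z=-\iu[N_1,N_2]=[N^\dag,N].
\end{equation}
The matrix $C$ commutes with $M$, so by \eqref{equiv} it commutes with $N$. Hence $[Z,N]=0$, and
$$\tr Z^2=\tr\big(Z[N^\dag,N]\big)=\tr\big(N^\dag[N,Z]\big)=0 .$$
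Since $Z$ is Hermitian, $Z=0$, that is, $N$ is normal. But $N$ is nilpotent, because it raises the eigenvalues of $S'$ by $\nu>0$. Therefore $N=0$.

The ideal $\fa$ is spanned by its Hermitian elements, so $\rho(L)=0$ and $R_\nu=0$. Together with Step 2 and \eqref{square}, this proves that
\begin{equation}\label{concl}
R\in\fk,\qquad\text{and}\qquad M^2\in\fk\ \text{ for every Hermitian }M\in\fa .
\end{equation}

\subsubsection{Step 4: All gates are obtained}

The matrix $S'$ commutes with $\fk$, hence with $S=S'+R$, $L_1$ and $L_2$. So it is scalar. It follows that $S\in\fk$, $\Hf\in\fg$ and $V(f)\in\fg$.

In \eqref{ideals}, the $\fa'$-component of $S$ commutes with $S$ and with $L,L^\dag\in\fa$. It is therefore scalar and, being traceless, zero. But then every element of $\fa'$ commutes with $S,L,L^\dag$, so $\fa'=\{0\}$ and $\fk_\C=\C\Id\oplus\fa$. By \eqref{concl} and polarization, $\fk_\C$ is stable under anticommutators as well as commutators. It is thus a unital associative algebra containing $S,L,L^\dag$, hence the full matrix algebra. We conclude that $\mathrm U(d)\subset\Sigma$ and that $\fa$ consists of all traceless matrices.

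The set $\{\xi\in\fh:V(\xi)\in\fg\}$ is a closed real subspace of $\fh$. By \eqref{W2} it contains all the vectors $\eu^{\iu th}f$. We claim that it equals $\fh$. Suppose that $\re\langle\eta,\eu^{\iu th}f\rangle=0$ for all $t$. The function $\langle\eta,\eu^{\iu th}f\rangle$ is the Fourier transform of a measure on $(0,\infty)$, and its complex conjugate is that of a measure on $(-\infty,0)$. The two measures add up to zero, so both vanish. By cyclicity $\eta=0$, which proves the claim.

Consequently $\sqrt2\,a^\dag(\xi)L=V(\xi)-\iu V(\iu\xi)\in\fg_\C$ for every $\xi$. By \eqref{mod}, $a^\dag(\xi)M\in\fg_\C$ for all $M\in\fa$. Taking symmetric parts gives $\Phi(\xi)M\in\fg$ for all $M\in\fs$. So $\Sigma$ contains every gate, and Lemma~\ref{l-gates} completes the proof of Proposition~\ref{P-key}.\qed

\subsection{Reversing the drift}\label{s-rev}

Assume (c), and let $\Sigma$ be the closure of the set of propagators. Both (H1) and (H2) imply $\inf\sigma(h)>0$. By Proposition~\ref{P-key}, it remains to show that $H,X\in\fg$.

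\medskip\noindent\emph{Case {\rm(H1)}.} The eigenvalues of $h$ are positive, and only finitely many lie below any given level. Hence $\Hf$ has compact resolvent. So does each $H+uX$, which has the same domain, and these operators are therefore recurrent. By \eqref{rec}, $H+uX\in\fg$ for two different values of $u$. Thus $H,X\in\fg$.

\medskip\noindent\emph{Case {\rm(H2)}.} By \eqref{unb} and Lemma~\ref{l-fast}, $X\in\fg$ and $\Co$ contains the convex hull of $\{kHk^\dag:k\in K\}$. The Haar average of this orbit is
$$\bar H=\Hf+\bar S+\Phi(f)\bar L_1+\Phi(\iu f)\bar L_2 ,$$
where the bars denote averages over $K$. The matrices $\bar S,\bar L_1,\bar L_2$ commute with $K$, hence with all $kL_jk^\dag$, hence with each other. In a common eigenbasis, $\bar H$ is a direct sum of operators $\Hf+\Phi(z_jf)+s_j$. Conjugating each by $W(-\iu z_jh^{-1}f)$, we see that $\bar H$ is unitarily equivalent to $\Hf+\Delta$ for a Hermitian matrix $\Delta$.

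If $\eu^{\iu t_nh}\to\Id$ strongly, then $\eu^{\iu t_n\Hf}\to\Id$ strongly. Pass to a subsequence along which $\eu^{\iu t_n\Delta}$ converges and $t_{n+1}-t_n\to\infty$. The times $t_{n+1}-t_n$ show that $\bar H$ is recurrent, so $\bar H\in\fg$. By Lemma~\ref{l-bary}, $(1+\eps)\bar H-\eps H\in\Co$ for small $\eps>0$. Adding $-(1+\eps)\bar H$ gives $-H\in\Co$, so $H\in\fg$. Theorem~\ref{T1} is proved.\qed

\subsection{The one-mode models}

We now prove Corollary~\ref{C2}. Hypothesis (H1) holds and $f$ is cyclic, so we only have to decide when the pairs \eqref{Dicke} are irreducible. Items 1 and 2 are the case $n=1$ of items 3 and 4.

If $g_j=0$, then $\sigma_3^{(j)}$ commutes with $S,L,L^\dag$. In the Dicke model, $\sigma_1^{(j)}$ does so if $\Omega_j=0$. Conjugation by $\sigma_3^{(j)}$ changes the sign of $g_j$ alone, and in the Dicke model conjugation by $\sigma_1^{(j)}$ changes the sign of $\Omega_j$ alone. So if two of the listed pairs coincide, we may assume that two atoms have identical parameters. Their exchange then commutes with $S,L,L^\dag$. The conditions are therefore necessary.

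Assume that they hold, and let $\mathcal A$ be the algebra generated by $S,L,L^\dag$. In the Dicke model, $[S,L]=\iu\sum_j\Omega_jg_j\sigma_2^{(j)}$. The matrix $\sigma_2^{(j)}$ is an eigenvector of $(\ad S)^2$ and of $(\ad L)^2$, with eigenvalues $\Omega_j^2$ and $4g_j^2$. These pairs of eigenvalues are distinct, so polynomial interpolation gives $\sigma_2^{(j)}\in\mathcal A$ for each $j$. Also $[S,\sigma_2^{(j)}]=-\iu\Omega_j\sigma_1^{(j)}\in\mathcal A$.

In the Tavis--Cummings model, $\sigma_-^{(j)}$ is an eigenvector of $\ad S$ and of $\ad[L^\dag,L]$, with eigenvalues $-\Omega_j$ and $-2g_j^2$. Interpolation applied to $L$ gives $\sigma_-^{(j)}\in\mathcal A$, and so $\sigma_+^{(j)}\in\mathcal A$. In both cases $\mathcal A$ contains all matrices.\qed

\section{Proof of Theorem~\ref{T3}}

Fix a real unit vector $v\in\C^d$ and put $\psi_*=\varphi_0\otimes v$. When \eqref{D} fails, we exhibit a coherent wave packet that no control can absorb, so that $\psi_*$ cannot be approached. When \eqref{D} holds, the drift need not be reversible. We then realize the gates only in the interaction picture, and use that the free field leaves $\psi_*$ fixed.

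\subsection{Necessity of condition \eqref{D}}

Suppose that \eqref{system} is approximately controllable, and that $F(t)=\langle\xi,\eu^{\iu th}f\rangle$ is integrable on $(0,\infty)$ for some unit vector $\xi$. By Section~\ref{s-nec}, $f$ is cyclic, so $\ker(h-\omega)=\C e_0$. The mean ergodic theorem gives
$$\langle\xi,e_0\rangle\langle e_0,f\rangle=\lim_{T\to\infty}\frac1T\int_0^T\eu^{-\iu\omega t}F(t)\,dt=0,$$
so $\xi\perp e_0$. Choose $t_0$ with $2\|L\|\int_{t_0}^\infty|F|\le\frac12$, and put $\eta_t=\eu^{-\iu(t+t_0)h}\xi$. Then $\|\eta_t\|=1$, $\eta_t\perp e_0$ and $\langle\eta_t,f\rangle=F(t+t_0)$.

Let $A_u=S+V(f)+uX$. By \eqref{W1},
$$W(\eta_t)A_uW(\eta_t)^\dag=A_u-\im\langle\eta_t,f\rangle L_1-\re\langle\eta_t,f\rangle L_2 .$$
The correction has norm at most $2\|L\||F(t+t_0)|$, whatever the value of $u$. Duhamel's formula and \eqref{W2} show that, for $\tau>0$, the operator $E_\tau=\eu^{-\iu\tau\Hf}\eu^{-\iu\tau A_u}$ satisfies
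$$\big\|E_\tau W(\eta_t)-W(\eta_{t+\tau})E_\tau\big\|\le2\tau\|L\|\,|F(t+t_0)| .$$
Sum these estimates along the Trotter products approximating a propagator $\Upsilon$ of duration $T$. The right-hand sides form Riemann sums of a continuous function, and norm bounds pass to strong limits. Hence
\begin{equation}\label{escape}
\big\|\Upsilon^\dag W(\eta_T)\Upsilon-W(\eta_0)\big\|\le2\|L\|\int_0^T|F(t+t_0)|\,dt\le\frac12 .
\end{equation}

Take $\psi_0=W(\iu\pi\eta_0)\psi_*$. Then $\langle\psi_0,W(\eta_0)\psi_0\rangle=-\eu^{-1/4}$, whereas $\langle\psi_*,W(\eta_T)\psi_*\rangle=\eu^{-1/4}$. By \eqref{escape}, every propagator satisfies
$$2\|\Upsilon\psi_0-\psi_*\|\ge\big|\langle\Upsilon\psi_0,W(\eta_T)\Upsilon\psi_0\rangle-\langle\psi_*,W(\eta_T)\psi_*\rangle\big|\ge2\eu^{-1/4}-\frac12>1 .$$
This contradiction proves part (a).

\subsection{Sufficiency of condition \eqref{D}}

Condition \eqref{D} enters through an elementary duality. For a complex step function $z$ with compact support, put $\xi_z=\int z(t)\eu^{\iu th}f\,dt$.

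\begin{lemma}\label{l-dual}
Let $I\subset\R$ be a closed interval, possibly unbounded, and let $c>0$. The vectors $\xi_z$ with $z$ supported in $I$ and $|z|\le c$ are dense in $\fh$ if and only if $\int_I|\langle\xi,\eu^{\iu th}f\rangle|\,dt=\infty$ for all $\xi\neq0$. This holds for any self-adjoint $h$ and any $f$.
\end{lemma}

\begin{proof}
These vectors form a convex set, on which the supremum of $\re\langle\xi,\cdot\rangle$ equals $c\int_I|\langle\xi,\eu^{\iu th}f\rangle|\,dt$. By the Hahn--Banach theorem, a nonempty convex set is dense exactly when no nonzero continuous real linear functional is bounded above on it.
\end{proof}

Assume the hypotheses of part (b) and \eqref{D}, which implies that $f$ is cyclic. Let $\Sigma$ be the closure of the set of propagators.

\subsubsection{Step 1: The coupling can be modulated}

By \eqref{unb}, Lemma~\ref{l-fast} applies, and here $K=\mathrm{SU}(d)$. The action of $\mathrm{SU}(d)$ on $\fs$ by conjugation is absolutely irreducible. By Burnside's theorem, the maps $M\mapsto kMk^\dag$ span all linear maps of $\fs$. The matrices $L_1,L_2\in\fs$ are linearly independent, so the orbit of $(L_1,L_2)$ spans $\fs\times\fs$.

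In particular the matrices $kL_1k^\dag$ span $\fs$, and every Hermitian matrix is in $\fg$. Hence $\mathrm U(d)\subset\Sigma$, and $\Hf+kV(f)k^\dag\in\Co$ for all $k\in K$. The orbit of $(L_1,L_2)$ has zero average, so by Lemma~\ref{l-bary} its convex hull is a neighbourhood of $0$ in $\fs\times\fs$. Thus there is $c>0$ such that
\begin{equation}\label{modul}
\Hf+\Phi(zf)M\in\Co\qquad\text{for }z\in\C,\ |z|\le c,\quad M\in\fs,\ \|M\|\le1 .
\end{equation}
Let $\mathcal P\subset\Sigma$ be the set of finite products of elements of $\mathrm U(d)$ and of operators $\eu^{-\iu\tau A}$, with $\tau\ge0$ and $A$ as in \eqref{modul}.

\subsubsection{Step 2: Gates in the interaction picture}

Trotter's formula, with \eqref{W1} and \eqref{W2}, gives for $\eta\in D(h^{-1/2})$ and $t\le t'$
$$\eu^{\iu t'\Hf}\,\eu^{-\iu(t'-t)(\Hf+\Phi(\eta))}\,\eu^{-\iu t\Hf}=\zeta\,W\Big(-\int_t^{t'}\eu^{\iu sh}\eta\,ds\Big),\qquad|\zeta|=1 .$$
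Fix $M$ as in \eqref{modul} and a step function $z$ on $[t,t']$ with $|z|\le c$. Apply this formula on each eigenspace of $M$ and on each interval where $z$ is constant, and multiply the results using \eqref{W1}. The accumulated phases depend only on the eigenspace, so an element of $\mathrm U(d)$ removes them. We obtain $\Upsilon\in\mathcal P$ such that
$$\eu^{\iu t'\Hf}\,\Upsilon\,\eu^{-\iu t\Hf}=\eu^{-\iu\Phi(\xi_z)M}.$$
By \eqref{D} and Lemma~\ref{l-dual}, for each fixed $t\geq0$ the vectors $\xi_z$ obtained by varying $t'$ and $z$ are dense in $\fh$. Consequently, \emph{for each $t\ge0$, every gate is a strong limit of operators $\eu^{\iu t'\Hf}\Upsilon\eu^{-\iu t\Hf}$ with $t'\ge t$ and $\Upsilon\in\mathcal P$.} For gates in $\mathrm U(d)$ this is trivial, with $t'=t$.

\subsubsection{Step 3: Steering to the vacuum and back}

Let $\psi_0$ be a unit vector and $\eps>0$. By Lemma~\ref{l-gates} there are gates $G_1,\dots,G_n$ with $\|G_n\cdots G_1\psi_0-\psi_*\|<\eps$. Starting from $t_0=0$, use Step 2 to choose successively $t_j\ge t_{j-1}$ and $\Upsilon_j\in\mathcal P$ such that
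$$\big\|\big(\eu^{\iu t_j\Hf}\Upsilon_j\eu^{-\iu t_{j-1}\Hf}-G_j\big)G_{j-1}\cdots G_1\psi_0\big\|<\eps/n .$$
Then $\|\eu^{\iu t_n\Hf}\Upsilon_n\cdots\Upsilon_1\psi_0-\psi_*\|<2\eps$. Since $\Hf\psi_*=0$, this says that $\|\Upsilon_n\cdots\Upsilon_1\psi_0-\psi_*\|<2\eps$. So $\mathcal P$ brings every unit vector arbitrarily close to $\psi_*$.

For the way back, identify $\fh$ with $L^2(\mu)$, so that $h$ is multiplication by $\lambda$ and $f=1$. Complex conjugation in $L^2(\mu)$ and in $\C^d$ induces an antiunitary involution $\Theta$ of $\Hi$. It fixes $\psi_*$, and
$$\Theta\,\eu^{\iu\tau(\Hf+\Phi(zf)M)}\,\Theta=\eu^{-\iu\tau(\Hf+\Phi(\bar zf)M^{\mathsf T})} .$$
Hence $\Upsilon\in\mathcal P$ implies $\Theta\Upsilon^\dag\Theta\in\mathcal P$. Given a unit vector $\psi_1$, choose $\Upsilon\in\mathcal P$ with $\|\Upsilon\Theta\psi_1-\psi_*\|<\eps$. Then $\|\Theta\Upsilon^\dag\Theta\psi_*-\psi_1\|<\eps$.

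Composing the two stages gives an element of $\mathcal P\subset\Sigma$ that maps $\psi_0$ within $3\eps$ of $\psi_1$. This proves part (b).\qed

\section*{Appendix: condition \eqref{D} and the spectral measure}

We prove Proposition~\ref{P4}. Identify $\fh$ with $L^2(\mu)$ as above, and write $F(t)=\int\eu^{\iu t\lambda}\,\overline{\xi(\lambda)}\,d\mu(\lambda)$.

\medskip\noindent\emph{Proof of {\rm(i)}.} Suppose that $F\in L^1(0,\infty)$. Being bounded, $F$ is also in $L^2(0,\infty)$. Put
$$q(\lambda)=\frac1{2\pi}\int_0^\infty F(t)\eu^{-\iu t\lambda}\,dt,\qquad\chi(\lambda)=(1-\iu\lambda)^{-2}=\int_0^\infty s\eu^{-s}\eu^{\iu s\lambda}\,ds .$$
For $t\ge0$, the Fourier transforms of the finite measures $\chi\bar\xi\,d\mu$ and $\chi q\,d\lambda$ both equal $\int_0^\infty s\eu^{-s}F(t+s)\,ds$. By the theorem of F.\ and M.\ Riesz, a finite complex measure on $\R$ whose Fourier transform vanishes on a half-line is absolutely continuous. So $\chi\bar\xi\,d\mu$ is absolutely continuous. Since $\mu$ is singular and $\chi$ has no zeros, $\xi=0$.

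\medskip\noindent\emph{Proof of {\rm(ii)}.} Let $r$ be the density, and let $\phi\neq0$ be real and smooth, with compact support in the interval. Put $\xi=\phi/r$ on the interval and $\xi=0$ elsewhere, and then redefine $\xi$ as zero on a Lebesgue-null set carrying the singular part of $\mu$. Then $0\neq\xi\in L^2(\mu)$, and $F(t)=\int\eu^{\iu t\lambda}\phi(\lambda)\,d\lambda$ is integrable.

\medskip\noindent\emph{Proof of {\rm(iii)}.} We move frequencies to a half-line by multiplying with a rapidly oscillating analytic polynomial. This device comes from constructions of Menshov type, see \cite{KO}.

Let $E_0\subset[1,2]$ be compact and nowhere dense, with $|E_0|>0$. Write $\hat z(\lambda)=\int z(t)\eu^{\iu t\lambda}dt$. A function in $L^2(E_0)$ whose Fourier transform is integrable on $\R$ agrees almost everywhere with a continuous function vanishing off $E_0$, so it is zero. By Lemma~\ref{l-dual} with $I=\R$, for each $c>0$ the functions $\hat z$ with $|z|\le c$ are dense in $L^2(E_0)$.

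Let $(\phi_n)_{n\ge1}$ list a countable dense subset of $L^2(E_0)$, each element appearing infinitely often. Choose $\epsilon_n>0$ with $2\sum\epsilon_n<|E_0|$, and closed arcs $I_n$ of the unit circle of normalized length $1-\epsilon_n$. By Runge's theorem there are nonzero polynomials $p_n(w)=\sum_{k\ge1}c_{nk}w^k$ with $|p_n-1|\le1/n$ on $I_n$. Choose step functions $z_n$, supported in $[-T_n/2,T_n/2]$ for some $T_n\ge2\pi$, such that
$$|z_n|\,\max_k|c_{nk}|\le1,\qquad\|\hat z_n-\phi_n\|_{L^2(E_0)}\le1/n .$$
The step function $y_n=\sum_kc_{nk}z_n(\cdot-kT_n)$ is supported in $(0,\infty)$, satisfies $|y_n|\le1$ almost everywhere, and has $\hat y_n(\lambda)=p_n(\eu^{\iu T_n\lambda})\hat z_n(\lambda)$. The compact set
$$E=\{\lambda\in E_0:\eu^{\iu T_n\lambda}\in I_n\text{ for all }n\}$$
has measure at least $|E_0|-2\sum\epsilon_n>0$, and $\|\hat y_n-\phi_n\|_{L^2(E)}\le(2+\|\phi_n\|)/n$. So the $\hat y_n$ are dense in $L^2(E)$. By Lemma~\ref{l-dual}, \eqref{D} holds for the measure $1_E\,d\lambda$.

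Finally, let $\mu=\delta_\omega+1_E\,d\lambda$ and suppose that $F\in L^1(0,\infty)$. Averaging $\eu^{-\iu\omega t}F(t)$ over $[0,T]$ and letting $T\to\infty$ gives $\xi(\omega)=0$. The previous paragraph then gives $\xi=0$.\qed

\begin{thebibliography}{99}

\bibitem{Arai} A.~Arai. \emph{Analysis on Fock Spaces and Mathematical Theory of Quantum Fields}. World Scientific, 2018.

\bibitem{BP} K.~Beauchard and E.~Pozzoli. Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms. \emph{Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire}, 2025.

\bibitem{BCCS} U.~Boscain, M.~Caponigro, T.~Chambrion, and M.~Sigalotti. A weak spectral condition for the controllability of the bilinear Schr\"odinger equation with application to the control of a rotating planar molecule. \emph{Comm. Math. Phys.}, 311:423--455, 2012.

\bibitem{BMPS} U.~Boscain, P.~Mason, G.~Panati, and M.~Sigalotti. Controllability of spin-boson systems. arXiv:1503.05937. Published as: On the control of spin-boson systems. \emph{J. Math. Phys.}, 56:092101, 2015.

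\bibitem{Diringer} A.~A. Diringer, E.~Blumenthal, A.~Grinberg, L.~Jiang, and S.~Hacohen-Gourgy. Conditional not displacement: fast multi-oscillator control with a single qubit. arXiv:2301.09831.

\bibitem{DN} A.~Duca and V.~Nersesyan. Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation. arXiv:2101.12103.

\bibitem{Eickbusch} A.~Eickbusch et al. Fast universal control of an oscillator with weak dispersive coupling to a qubit. \emph{Nature Physics}, 18:1464--1469, 2022.

\bibitem{HK} M.~Heinze and M.~Keyl. Controllability of the Jaynes--Cummings--Hubbard model. arXiv:1811.10529.

\bibitem{JK} V.~Jurdjevic and I.~Kupka. Control systems on semi-simple Lie groups and their homogeneous spaces. \emph{Ann. Inst. Fourier}, 31(4):151--179, 1981.

\bibitem{Keyl} M.~Keyl. Quantum control in infinite dimensions and Banach--Lie algebras: pure point spectrum. arXiv:1812.09211.

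\bibitem{KZS} M.~Keyl, R.~Zeier, and T.~Schulte-Herbr\"uggen. Controlling several atoms in a cavity. \emph{New J. Phys.}, 16:065010, 2014.

\bibitem{KO} G.~Kozma and A.~Olevskii. Menshov representation spectra. \emph{J. Anal. Math.}, 84:361--393, 2001.

\bibitem{Liang} R.~Liang, E.~Pozzoli, M.~Leibscher, M.~Sigalotti, C.~P. Koch, and U.~Boscain. Enhancing the controllability of quantum systems via a static field. arXiv:2504.17303.

\bibitem{Lonigro} D.~Lonigro. Rank-one quantum control in infinite dimensions with application to closed waveguides. arXiv:2612.48969.

\bibitem{PP} L.~Pinna and G.~Panati. Approximate controllability of the Jaynes--Cummings dynamics. \emph{J. Math. Phys.}, 59:072101, 2018.

\bibitem{RS} M.~Reed and B.~Simon. \emph{Methods of Modern Mathematical Physics}, volumes I and II. Academic Press, 1972 and 1975.

\bibitem{SM} A.~S\o rensen and K.~M\o lmer. Entanglement and quantum computation with ions in thermal motion. \emph{Phys. Rev. A}, 62:022311, 2000.

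\bibitem{VKL} L.~Viola, E.~Knill, and S.~Lloyd. Dynamical decoupling of open quantum systems. \emph{Phys. Rev. Lett.}, 82:2417--2421, 1999.

\end{thebibliography}

\end{document}
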